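\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theo}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Assum}{\bf Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}

\begin{document}
\title{Federated Learning over Erasure Channels: Optimal Convergence Factor and Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over a noisy uplink is slowed by client scheduling, mini-batch sampling, quantization and channel errors. For the binary erasure channel, Xiao, Kang and Liu bounded the joint effect of these impairments on a polar code based scheme. Their bound decays at best as $1/T$ in the number of rounds $T$. We show that the same gradient evaluations and uplink channel uses allow the expected convergence gap to decay geometrically, and we determine the best factor. Let $p$ be the fraction of selected users, $q$ the fraction of local data in a mini-batch, and $c=1-(\epsilon+(1-\epsilon)4^{-1/d})^N$, where $d$ is the model dimension, $N$ the block length and $\epsilon$ the erasure probability. The optimal factor per round is $1-pqc$ for memoryless users and $1-p\min\{q,c\}$ for users with memory. Our scheme converges geometrically for every smooth and strongly convex loss, and approaches the optimal factor whenever the loss is twice differentiable at its minimizer. A converse covering all codes and learning algorithms matches it for almost every linear perturbation of any given loss. It follows that no preassigned variation of the block length across rounds improves the factor.
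\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that remain with the users \cite{mcmahan}. In each round a few users evaluate gradients on a small part of their data and report over a noisy uplink. Xiao, Kang and Liu \cite{xiao} studied this system on the binary erasure channel (BEC), protecting the quantization bits with a polar code. For $L$-smooth and $\mu$-strongly convex losses and step sizes $\eta_t$, their Theorem 1 reads
\begin{align}
\E[F(w_T)-F^*]\le\frac L2\prod_{t=1}^T(1-\mu\eta_t)\,\E\|w_0-w^*\|^2+\frac L2\sum_{t=1}^T\Big[\prod_{j=t+1}^T(1-\mu\eta_j)\Big]\eta_t^2H.\label{old}
\end{align}
The constant $H>0$ collects the effects of sampling, data heterogeneity, scheduling, quantization and erasures. No choice of step sizes makes this bound decay faster than $1/T$.

Related work falls into two groups. The first, e.g., \cite{zhang}, \cite{yue}, treats the received update as a noisy gradient, as \cite{xiao} does. When each gradient carries fresh noise from an unknown distribution, the order $1/T$ cannot be improved, and its dependence on the bit budget is studied in \cite{acharya}, \cite{kim}, \cite{jiang}. The second group obtains geometric convergence, by combining compression with variance reduction on finite data sets \cite{horvath}, \cite{condat}, or by quantizing exact gradients with a shrinking range \cite{magnusson}, \cite{michelusi}. Closest to our work, Lin, Kostina and Hassibi \cite{lin} consider one user with exact gradients and a noiseless link of $R$ bits per dimension. They contract the distance to the optimum by $\max\{\frac{L-\mu}{L+\mu},\varrho_d2^{-R}\}$ per round, where $\varrho_d\ge1$ is a covering efficiency, and prove a converse within a class of gradient methods. The total number of bits needed by several users is studied in \cite{tsitsiklis}, \cite{korhonen}, \cite{alimisis}, \cite{ghadiri}.

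Neither group identifies the limit of the system in \cite{xiao}. The $1/T$ lower bounds do not apply to it, because its data sets are finite. The geometric rates of the second group leave constant, logarithmic or condition number factors undetermined, or do not cover random scheduling, mini-batches and erasures.

In this paper we determine the optimal geometric factor for every dimension, block length and erasure probability, both for memoryless users, as in \cite{xiao}, and for users with memory. The result improves (\ref{old}) in two ways. First, the term containing $H$ disappears, and no assumption is needed on gradient range, gradient variance or heterogeneity. Second, the remaining factor is independent of $L/\mu$ and is matched by a converse. The result concerns long training runs: our constants are large, and we claim no gain for small $T$. We also use the error free downlink to tell the users which bits to send.

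Several ingredients are known. Computing a sum from residues goes back to K\"orner and Marton \cite{korner}. Sending only the middle bits of an iteration appears in \cite{ghadiri}, quantized preconditioners appear in \cite{alimisis}, and our outer iteration is the classical chord method \cite{kelley}. Lemma \ref{lem_code} is an integer version of gradient coding \cite{tandon}, \cite{ye}, in which the least replicated data determine the cost \cite{jahani}. Volume arguments and exponential moments of the number of delivered bits are familiar from control over erasure channels \cite{sahai}, \cite{minero}. The main new step is a way to run a gradient code across time, at vanishing rate loss, although future mini-batches and erasures are unknown.

\section{System Model}\label{sec_model}
The system has a server and $M$ users. User $k$ holds a finite data set $\mathcal D_k$. The data sets are disjoint and contain $n$ samples in total. Sample $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize
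\begin{align}
F(w)=\frac1M\sum_{k=1}^M\frac1{|\mathcal D_k|}\sum_{i\in\mathcal D_k}f_i(w)=\sum_{i=1}^na_if_i(w),
\end{align}
where $a_i=1/(M|\mathcal D_k|)$ for $i\in\mathcal D_k$. We write $w^*$ for the minimizer and $F^*=F(w^*)$. Round $t=1,\dots,T$ consists of four operations.

\textbf{Broadcasting:} A uniformly random set of $K$ users is selected, and we put $p=K/M$. Each selected user $k$ is assigned a random mini-batch $\xi_t^k\subseteq\mathcal D_k$, whose indices are known to the server, for instance through a shared seed. The server sends a query point $u_t$ and encoding instructions over an error free downlink.

\textbf{Local Computation:} User $k$ evaluates $\nabla f_i(u_t)$ for $i\in\xi_t^k$, and has no other access to its data. Each sample of $\mathcal D_k$ lies in $\xi_t^k$ with probability $q_k>0$. For batch size $b$, we have $q_k=b/|\mathcal D_k|$ without replacement and $q_k=1-(1-1/|\mathcal D_k|)^b$ with replacement.

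\textbf{Binary Erasure Channel:} User $k$ sends $N_k\ge1$ bits, each erased independently with probability $\epsilon\in[0,1)$. A separate code of length $N$ for each component, as in \cite{xiao}, corresponds to $N_k=dN$. The bits of a \emph{memoryless} user depend only on the current downlink message and the sample gradients just evaluated. A user \emph{with memory} may also use what it saw in earlier rounds.

\textbf{Aggregation:} The server forms a model $w_t$ from all channel outputs so far.

Selections, mini-batches and erasures are mutually independent, and i.i.d.\ across rounds. A scheme specifies the downlink messages, the encoders and the aggregation rule. It may be randomized and may depend on the horizon $T$. The polar code based scheme of \cite{xiao} is one such scheme with memoryless users.

Our results are stated in terms of
\begin{align}
\zeta=4^{-1/d},\qquad\lambda=\epsilon+(1-\epsilon)\zeta,\qquad c_k=1-\lambda^{N_k},
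\end{align}
and the factor
\begin{align}
\rho=\begin{cases}1-p\min_kq_kc_k&\text{for memoryless users},\\[2pt]1-p\min_k\min\{q_k,c_k\}&\text{for users with memory}.\end{cases}\label{rho}
\end{align}
Note that $0<\rho<1$. If $X$ is the number of unerased bits in one block of user $k$, then $\E\zeta^X=1-c_k$.

\section{Proposed FL scheme}\label{sec_scheme}
The scheme has three layers. A quantizer reduces the evaluation of $\nabla F$ to a sum of integers. A transmission protocol delivers this sum without error. An outer iteration chooses the query points so that almost every delivered bit adds precision to the model.

\subsection{Quantization}
Suppose the server knows that $\|\nabla F(u)\|\le r$ and wants $\beta$ further bits of each component. Let
\begin{align}
\Delta=\frac{2^{-\beta}r}{n\sqrt d},\qquad\beta'=\beta+\lceil\log_2(5n\sqrt d)\rceil.
\end{align}
For sample $i$, take the $d$ residues $\lfloor a_i\partial_jf_i(u)/\Delta\rfloor\bmod2^{\beta'}$. Write each in a field of $\beta'+\lceil\log_2n\rceil$ bits, and concatenate the fields into one integer $v_i$ of
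\begin{align}
m=d(\beta'+\lceil\log_2n\rceil)\label{length}
\end{align}
bits. The high order digits of the sample gradients are discarded, since they cancel in the sum.

\begin{Lem}\label{lem_quant}
From $\sum_iv_i$ the server can compute a vector $\hat g$ such that $\|\hat g-\nabla F(u)\|\le2^{-\beta}r$ whenever $\|\nabla F(u)\|\le r$.
\end{Lem}

We call this operation the \emph{query} $(u,r,\beta)$. The point $u$ is broadcast until the sum has been delivered, so $v_i$ can be recomputed whenever sample $i$ is drawn.

\subsection{Coding across mini-batches}
Let $\mathcal B$ be the family of sets that can occur as the mini-batch of some user. A memoryless user holding $B\in\mathcal B$ can send any function of $(v_i)_{i\in B}$. The next lemma shows that each such bit can serve all samples in $B$ at once. Put $C_1=\lceil(|\mathcal B|+2)\log_2(2n)\rceil$.

\begin{Lem}\label{lem_code}
Let $(m_B)_{B\in\mathcal B}$ be nonnegative integers, let $U=\min_i\sum_{B\ni i}m_B$, and suppose $h=U-C_1\ge1$. There are words $y_B\in\{0,1\}^{m_B}$, each a function of $(x_i)_{i\in B}$, that together determine $\sum_ix_i$ for all integers $x_1,\dots,x_n\in[0,2^h)$. As an integer, $y_B=\sum_{i\in B}s_{B,i}$, where the share $s_{B,i}$ is a nonnegative integer depending only on $x_i$.
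\end{Lem}

\subsection{Transmission over the BEC}
The code of Lemma \ref{lem_code} depends on the lengths $m_B$, and we do not know in advance how many bits each mini-batch will deliver. We therefore design each code for the numbers of bits that have \emph{just been} delivered, and let queues absorb the difference.

\textbf{Memoryless users:} Rounds are grouped into frames of length $\ell$. For each $B\in\mathcal B$, say $B\subseteq\mathcal D_k$, the server keeps a queue of descriptions of wanted bits. It initially holds $\ell N_k$ dummy entries.
\begin{enumerate}
\item When user $k$ is selected with mini-batch $B$, the server requests the first $N_k$ entries of queue $B$ and removes those that arrive.
\item At the end of a frame, let $m_B$ be the number of entries removed from queue $B$ in that frame, and define $U$ and $h$ as in Lemma \ref{lem_code}. If $h\ge1$, let $x_i$ consist of the next $h$ binary digits of $v_i$, starting from the least significant and padding with zeros, and append the $m_B$ bits of $y_B$ to queue $B$. Otherwise append $m_B$ dummy entries. Every queue thus returns to its initial length and always has enough entries for step 1.
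\item Once all $m$ digits have been assigned, the frames stop. For every word $y_B$ not yet completely received, the server collects all its shares $s_{B,i}$, one bit after another. Whenever sample $i$ is drawn, the wanted bit is repeated over the whole block, until it arrives.
\end{enumerate}
The server then knows all the words, hence the sum of every block of digits, hence $\sum_iv_i$.

\textbf{Users with memory:} User $k$ waits until each of its samples has been drawn, and forms $\sum_{i\in\mathcal D_k}v_i$. While at least $N_k$ bits of this integer are undelivered, it sends $N_k$ of them whenever it is selected. It sends the remaining bits one after another by repetition.

In both protocols every round has a fixed length. An erased bit is left for a later round.

\subsection{Joint design of transmission and model updating}
The server knows the constants $L,\mu,G$ of Assumptions \ref{as_smooth}--\ref{as_init} below, and we write $\kappa=L/\mu$. The design parameters are the frame length $\ell$ and an integer $J\ge1$. Put
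\begin{align}
\beta=\ell^2,\qquad\alpha=21\kappa\sqrt d\,2^{-\beta},\qquad\bar r=G\Big(1-\frac1{2\kappa}\Big)^J.
\end{align}
The server maintains a pair $(w,r)$, starting from $(w_0,G)$, and runs three phases.

\textbf{Gradient steps:} Repeat $J$ times: obtain $\hat g$ from the query $(w,r,\lceil\log_2(2\kappa)\rceil)$, and replace $(w,r)$ by $(w-\hat g/L,(1-\frac1{2\kappa})r)$. Denote the resulting pair by $(\bar w,\bar r)$.

\textbf{Hessian estimate:} Let $e_1,\dots,e_d$ be the standard basis and $e_0=0$. Obtain $\hat g_j$ from the query $(\bar w+\frac{\bar r}Le_j,2\bar r,\beta)$ for $j=0,\dots,d$. Form the matrix with columns $\frac L{\bar r}(\hat g_j-\hat g_0)$, $1\le j\le d$. Let $A$ be its Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$.

\textbf{Chord steps:} Repeat indefinitely: obtain $\hat g$ from the query $(w,r,\beta)$, project it onto the ball of radius $2r$ about the origin, and replace $(w,r)$ by $(w-A^{-1}\hat g,\alpha r)$.

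The output $w_T$ is the value of $w$ at the end of round $T$.

\section{Convergence Analysis}\label{sec_conv}
In this section we bound the convergence gap of the proposed scheme. Our assumptions concern only the global loss, and they are implied by those of \cite{xiao}.

\begin{Assum}\label{as_smooth}
$F$ is $L$-smooth, i.e., $\|\nabla F(v)-\nabla F(w)\|\le L\|v-w\|$ for all $v,w$.
\end{Assum}
\begin{Assum}\label{as_convex}
$F$ is $\mu$-strongly convex, i.e., $F(w)-\frac\mu2\|w\|^2$ is convex.
\end{Assum}
\begin{Assum}\label{as_init}
The initial model satisfies $\|\nabla F(w_0)\|\le G$.
\end{Assum}

Constants, including those in $O(\cdot)$, may depend on $L,\mu,G$ and on the system parameters of Section \ref{sec_model}. They do not depend on $T$ or on the losses.

\begin{Theo}\label{thm_main}
Let Assumptions \ref{as_smooth}--\ref{as_init} hold, and let $\rho$ be given by (\ref{rho}). For every $\delta>0$ there is a frame length $\ell$ such that the proposed scheme with $J=\lceil T/\ell^2\rceil$ has the following properties.
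\begin{itemize}
\item[(a)] There are constants $C_\delta$ and $\gamma_\delta<1$ such that $\E[F(w_T)-F^*]\le C_\delta\gamma_\delta^T$ for all $T$.
\item[(b)] If $\nabla F$ is differentiable at the point $w^*$, then
\begin{align}
\limsup_{T\to\infty}\big(\E[F(w_T)-F^*]\big)^{1/T}\le\rho+\delta.
\end{align}
\end{itemize}
With a frame length that grows with $T$, the slack $\delta$ can be removed for smoother losses.
\begin{itemize}
\item[(c)] If $\nabla^2F$ is $L_2$-Lipschitz, then for suitable $\ell$ and $J$, and a constant $C$ that also depends on $L_2$,
\begin{align}
\E[F(w_T)-F^*]\le\rho^Te^{CT^{3/4}}\qquad\text{for all }T\ge1.
\end{align}
\end{itemize}
\end{Theo}

We comment on the theorem before proving it.

\begin{Remark}
Part (a) replaces the order $1/T$ of (\ref{old}) by geometric decay, under weaker assumptions on the losses. The sample losses need not be convex, and their gradients may be arbitrarily large and dissimilar.
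\end{Remark}

\begin{Remark}\label{rem_generic}
The hypothesis of (b) holds generically. By Rademacher's theorem, $\nabla F$ is differentiable outside a null set, and the image of that set under the Lipschitz map $\nabla F$ is null. The minimizer of $F(w)-\langle\theta,w\rangle$ solves $\nabla F(w)=\theta$. Hence this perturbed loss satisfies the hypothesis for almost every $\theta$.
\end{Remark}

\begin{Remark}
For $p=q_k=1$, $\epsilon=0$ and $N_k=Rd$, we get $\rho=4^{-R}$. The distance to the optimum thus contracts by a factor arbitrarily close to $2^{-R}$, for any number of users and in any dimension. The terms $\frac{L-\mu}{L+\mu}$ and $\varrho_d$ of \cite{lin} are absent. The guarantee of \cite{lin}, on the other hand, needs no second derivative; see Remark \ref{rem_rough}.
\end{Remark}

\begin{Remark}
The constants include the cost of estimating a $d\times d$ matrix. For memoryless users they also grow with $|\mathcal B|$, which can be exponential in the batch size, and Lemma \ref{lem_code} is an existence result. We make no claim of computational efficiency.
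\end{Remark}

\begin{IEEEproof}
We analyze the duration of the queries and the progress of the iteration separately. Call $(w,r)$ \emph{valid} if $\|\nabla F(w)\|\le r$. By strong convexity, a valid pair satisfies
\begin{align}
\|w-w^*\|\le r/\mu,\qquad F(w)-F^*\le r^2/(2\mu).\label{valid}
\end{align}

\begin{Lem}\label{lem_time}
There is a constant $C_2\ge1$ with the following property. For all $\ell,m\ge1$ and all $m$-bit integers $v_i$, the number $\tau$ of rounds needed to deliver $\sum_iv_i$ satisfies
\begin{align}
\E z^\tau\le e^{C_2\ell}\zeta^{-m},\qquad\text{where }z=\rho^{-1}e^{-C_2/\ell}.\label{mgf}
\end{align}
\end{Lem}

\begin{Lem}\label{lem_iter}
Let $\alpha\le1/2$. All pairs of the first phase are valid, and all later models lie within distance $5\bar r/\mu$ of $w^*$. Suppose in addition that some symmetric matrix $A_*$ with spectrum in $[\mu,L]$ satisfies
\begin{align}
\|\nabla F(w)-A_*(w-w^*)\|\le\mu2^{-\beta}\|w-w^*\|\quad\text{whenever }\|w-w^*\|\le3\bar r/\mu.\label{flat}
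\end{align}
Then all pairs of the third phase are valid as well.
\end{Lem}

Fix $\ell_0\ge2$ such that $z>1$ and $\alpha\le2^{-\beta/2}$ for all $\ell\ge\ell_0$, and take $\ell\ge\ell_0$. The implied constants below do not depend on $\ell$ or $J$.

By (\ref{length}) and (\ref{mgf}), a query of the first phase has $\E z^\tau\le e^{O(\ell)}$, and any later query has $\E z^\tau\le e^{O(\ell)}4^\beta$. Each query starts at a stopping time and the rounds are i.i.d., so these bounds multiply over successive queries. Let $\nu$ be the number of chord steps completed by round $T$. If $\nu\le j$, the first two phases and the first $j+1$ chord steps together last more than $T$ rounds. Markov's inequality gives
\begin{align}
\Prb(\nu\le j)\le z^{-T}e^{O(\ell J+\beta)}\big(e^{O(\ell)}4^\beta\big)^j.\label{tail}
\end{align}

Assume (\ref{flat}). By Lemma \ref{lem_iter} and (\ref{valid}), $F(w_T)-F^*\le G^2\alpha^{2\nu}/(2\mu)$. Let $j^*$ be the least integer with $\alpha^{2j^*}\le\rho^T$. Since $\alpha^2\le2^{-\beta}$, every $j<j^*$ is $O(T/\beta)$. The product $\alpha^24^\beta=441\kappa^2d$ is a constant, so (\ref{tail}) yields
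\begin{align}
\E[F(w_T)-F^*]&\le\frac{G^2}{2\mu}\Big[\rho^T+z^{-T}e^{O(\ell J+\beta)}\sum_{0\le j<j^*}e^{O(\ell j)}\Big]\nonumber\\
&\le\rho^T\exp\big\{C_3(T/\ell+\ell J+\ell^2)\big\}\label{master}
\end{align}
for a constant $C_3$, where we used $\beta=\ell^2$.

For (a) and (b), choose $\ell\ge\ell_0$ with $\rho e^{2C_3/\ell}<\min\{1,\rho+\delta\}$. With $J=\lceil T/\ell^2\rceil$, the right side of (\ref{master}) is at most $e^{C_3(\ell+\ell^2)}(\rho e^{2C_3/\ell})^T$. If $\nabla F$ is differentiable at $w^*$, its derivative $A_*$ is symmetric with spectrum in $[\mu,L]$. As $T\to\infty$, $\beta$ is fixed and $\bar r\to0$, so (\ref{flat}) holds for all large $T$. This proves (b).

Now drop (\ref{flat}). The first phase is unfinished at round $T$ with probability at most $z^{-T}e^{O(\ell J)}$, and the gap is then at most $G^2/(2\mu)$. This contribution is bounded by the term $j=0$ in (\ref{master}). Otherwise, by Lemma \ref{lem_iter} and smoothness, the gap is at most $25L\bar r^2/(2\mu^2)$. Since $\bar r\le G(1-\frac1{2\kappa})^{T/\ell^2}$, this proves (a).

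For (c), take $A_*=\nabla^2F(w^*)$. The left side of (\ref{flat}) is at most $\frac{L_2}2\|w-w^*\|^2$, so (\ref{flat}) holds once $3L_2\bar r\le2\mu^22^{-\beta}$. This is achieved with $J=O(\ell^2)$. Taking $\ell=\max\{\ell_0,\lceil T^{1/4}\rceil\}$ in (\ref{master}) completes the proof.
\end{IEEEproof}

It remains to prove Lemmas \ref{lem_quant}--\ref{lem_iter}.

\subsection{Proof of Lemma \ref{lem_quant}}
Let $S_j=\sum_i\lfloor a_i\partial_jf_i(u)/\Delta\rfloor$. Adding the $v_i$ causes no carry between fields, so $\sum_iv_i$ determines $S_j\bmod2^{\beta'}$ for every $j$. Let the $j$-th component of $\hat g$ be $\Delta$ times the representative of this residue in $[-2^{\beta'-1},2^{\beta'-1})$. We have $|\Delta S_j-\partial_jF(u)|\le n\Delta$. If $\|\nabla F(u)\|\le r$, then
\begin{align}
|S_j|\le r/\Delta+n\le2n\sqrt d\,2^\beta<2^{\beta'-1}.
\end{align}
The representative is therefore $S_j$ itself, and $\|\hat g-\nabla F(u)\|\le n\sqrt d\,\Delta=2^{-\beta}r$.

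\subsection{Proof of Lemma \ref{lem_code}}
By Bertrand's postulate there is a prime $P$ with $n2^h<P\le2n2^h$. Let $Q_B=\min\{P,\lceil2^{m_B}/(2n)\rceil\}$. Draw independent uniform multipliers $\pi_B\in\mathbb Z_P$, and define
\begin{align}
\mathcal A_i=\Big\{\sum_{B\ni i}\pi_Bs_B\bmod P:\ s_B\in\{0,\dots,Q_B-1\}\Big\}.
\end{align}
We claim that $\Prb(|\mathcal A_i|\le P/2)\le1/(2n)$ for each $i$.

If $Q_B=P$ for some $B\ni i$, then $\mathcal A_i=\mathbb Z_P$ unless $\pi_B=0$. That event has probability $1/P<1/(2n)$.

Otherwise the box of coefficient vectors has size $Q=\prod_{B\ni i}Q_B\ge2^U(2n)^{-|\mathcal B|}$. Given the multipliers, let $\chi$ be the probability that two independent uniform points of the box have the same image in $\mathbb Z_P$. By the Cauchy--Schwarz inequality, $\chi\ge1/|\mathcal A_i|\ge1/P$. Two distinct points of the box are distinct modulo $P$, so they collide with probability $1/P$ over the multipliers. Hence $\E\chi\le1/Q+1/P$, and Markov's inequality gives
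\begin{align}
\Prb(|\mathcal A_i|\le P/2)\le\Prb\Big(\chi-\frac1P\ge\frac1P\Big)\le\frac PQ\le(2n)^{|\mathcal B|+1}2^{-C_1}\le\frac1{2n}.
\end{align}

By the claim and a union bound, we can fix multipliers with $|\mathcal A_i|>P/2$ for all $i$. For any $x\in\mathbb Z_P$, the sets $\mathcal A_i$ and $x-\mathcal A_i$ then intersect, so $\mathcal A_i+\mathcal A_i=\mathbb Z_P$. Every $x_i$ therefore has a representation
\begin{align}
x_i\equiv\sum_{B\ni i}\pi_Bs_{B,i}\pmod P,\qquad0\le s_{B,i}\le2(Q_B-1)<2^{m_B}/n.
\end{align}
Take the lexicographically first one, which depends only on $x_i$. Then $y_B=\sum_{i\in B}s_{B,i}<2^{m_B}$, and $\sum_B\pi_By_B\equiv\sum_ix_i\pmod P$. Since $0\le\sum_ix_i<P$, the words determine the sum.

\subsection{Proof of Lemma \ref{lem_time}}
We use the following fact. If an attempt is made in each round and fails independently with a fixed probability smaller than $\rho$, then the time $\tau_0$ of the first success satisfies $\E z^{\tau_0}\le\E\rho^{-\tau_0}=O(1)$. The implied constants in this proof do not depend on $C_2\ge1$.

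\textbf{Memoryless users:} Fix $i\in\mathcal D_k$. In one frame, $U_i=\sum_{B\ni i}m_B$ counts the unerased bits of user $k$ in the rounds where $i$ is drawn. Hence $\E\zeta^{U_i}=(1-pq_kc_k)^\ell\le\rho^\ell$, and
\begin{align}
\E\zeta^U\le\sum_i\E\zeta^{U_i}\le n\rho^\ell.
\end{align}
The values of $U$ in different frames are i.i.d., and each frame assigns $\max\{U-C_1,0\}$ digits. Let $\Phi$ be the number of frames. If $\Phi>j$, the first $j$ values of $U-C_1$ sum to less than $m$. By Markov's inequality,
\begin{align}
\Prb(\Phi>j)\le\zeta^{-m}\big(n\zeta^{-C_1}\rho^\ell\big)^j.
\end{align}
If $e^{C_2}\ge2n\zeta^{-C_1}$, it follows that
\begin{align}
\E z^{\ell\Phi}\le\sum_{j\ge0}z^{\ell(j+1)}\Prb(\Phi>j)\le2\rho^{-\ell}\zeta^{-m}.\label{frames}
\end{align}

Next we count the bits collected in step 3. Consider a queue of user $k$, whose words have length at most $\ell N_k$. An entry that has been requested stays among the first $N_k$ entries until it arrives. So at most $N_k$ words contain a requested but undelivered bit. The entries never requested form a final segment, of length at most $\ell N_k$, of the sequence of all entries placed in the queue. At most one word lies partly inside this segment and partly outside it. The incomplete words of the queue therefore have total length at most $(N_k+2)\ell N_k$.

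Each word has at most $n$ shares, none longer than the word. Step 3 thus collects $O(\ell)$ bits in all, whatever the value of $m$. An attempt to obtain one of them fails with probability
\begin{align}
1-pq_k(1-\epsilon^{N_k})<1-pq_kc_k\le\rho,
\end{align}
because $\epsilon<\lambda$. Conditionally on the frames, step 3 therefore multiplies (\ref{frames}) by at most $e^{O(\ell)}$. This gives (\ref{mgf}) for large enough $C_2$.

\textbf{Users with memory:} We have $\tau=\max_k\tau_k$, where $\tau_k$ is the time taken by user $k$. Since $z^\tau\le\sum_kz^{\tau_k}$, it suffices to bound the three successive stages of one user.

A given sample is first drawn in round $t$ with probability at most $(1-pq_k)^{t-1}\le\rho^{t-1}$. Waiting for all samples therefore contributes a factor of at most $n\sum_{t\ge1}z^t\rho^{t-1}=O(\ell)$.

The local sum has $m'=m+\lceil\log_2n\rceil$ bits. In the second stage, let $X_t$ be the number of bits delivered in its $t$-th round. Since $\E\zeta^{X_t}=1-pc_k\le\rho$, the process $\rho^{-t}\zeta^{X_1+\dots+X_t}$ is a nonnegative supermartingale. At most $m'$ bits have been delivered when the stage ends. By optional stopping, its duration $\tau'$ satisfies $\E z^{\tau'}\le\E\rho^{-\tau'}\le\zeta^{-m'}$.

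In the third stage fewer than $N_k$ bits remain, and each attempt fails with probability $1-p(1-\epsilon^{N_k})<\rho$. This contributes a factor $O(1)$. Altogether $\E z^\tau=O(\ell)\,\zeta^{-m}$, which implies (\ref{mgf}).

\begin{Remark}
For $d\ge2$, users with memory need no report of the erased positions. User $k$ can send fresh random parities of its $m'$ bits, generated from a shared seed, until the next query is announced. Given $X$ received parities, decoding is impossible with probability at most $\min\{1,2^{m'-X}\}\le\zeta^{X-m'}$, since $\zeta\ge1/2$. Transmission thus lasts more than $t$ rounds with probability at most $\zeta^{-m'}\rho^t$, and (\ref{mgf}) still holds. The downlink then carries only the query point and the index of the query.
\end{Remark}

\subsection{Proof of Lemma \ref{lem_iter}}
The map $\Psi(w)=w-\nabla F(w)/L$ is the gradient of a convex and $(1-1/\kappa)$-smooth function, so it is $(1-1/\kappa)$-Lipschitz. Therefore
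\begin{align}
\|\nabla F(\Psi(w))\|=L\|\Psi(w)-\Psi(\Psi(w))\|\le(1-1/\kappa)\|\nabla F(w)\|.
\end{align}
At a valid pair, Lemma \ref{lem_quant} shows that using $\hat g$ in place of $\nabla F(w)$ changes the new gradient by at most $r/(2\kappa)$. Hence gradient steps preserve validity.

A chord step moves the model by at most $2r/\mu$, whether or not the pair is valid. Since $\alpha\le1/2$, these moves sum to at most $4\bar r/\mu$. Together with $\|\bar w-w^*\|\le\bar r/\mu$, this proves the first statement.

Now assume (\ref{flat}). The points queried in the second phase have gradient norm at most $2\bar r$ and lie within $2\bar r/\mu$ of $w^*$. At each of them, the quantization error and the linearization error in (\ref{flat}) are both at most $2^{1-\beta}\bar r$. Each estimated column is thus within $8L2^{-\beta}$ of the corresponding column of $A_*$. Projection onto a convex set containing $A_*$ does not increase the Frobenius distance to $A_*$, so
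\begin{align}
\|A-A_*\|\le8L\sqrt d\,2^{-\beta}.
\end{align}

Let $(w,r)$ be valid with $r\le\bar r$. Then $\|\hat g\|\le2r$, and the projection of $\hat g$ has no effect. The new model $w'=w-A^{-1}\hat g$ satisfies $\|w'-w\|\le2r/\mu$ and $\|w'-w^*\|\le3r/\mu$. Applying (\ref{flat}) at $w$ and at $w'$, we obtain
\begin{align}
\|\nabla F(w')\|&\le\|\nabla F(w)+A_*(w'-w)\|+4r2^{-\beta}\nonumber\\
&\le\|\nabla F(w)-\hat g\|+\|A_*-A\|\,\|w'-w\|+4r2^{-\beta}\nonumber\\
&\le(5+16\kappa\sqrt d)\,2^{-\beta}r\le\alpha r.
\end{align}
So $(w',\alpha r)$ is valid, and the lemma follows by induction.

\section{Converse and allocation of channel uses}\label{sec_alloc}
Minimizing the bound (\ref{old}) leads to longer blocks in later rounds \cite{xiao}. To compare allocations by their best possible performance, we need a lower bound. In this section user $k$ may use $N_{k,t}\ge0$ channel symbols in round $t$. These lengths are fixed in advance and satisfy
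\begin{align}
\sum_{t=1}^TN_{k,t}\le TN_k.\label{budget}
\end{align}

\subsection{A lower bound for all schemes}
Fix any losses for which Assumptions \ref{as_smooth} and \ref{as_convex} hold. Let $k$ attain the minimum in (\ref{rho}), and fix one sample $i\in\mathcal D_k$. For $\theta\in\mathbb R^d$, subtract $\langle\theta,w\rangle/a_i$ from $f_i(w)$. The global loss becomes $F_\theta(w)=F(w)-\langle\theta,w\rangle$. Let $\mathcal E_T(\theta)$ be the expected gap of a given scheme on this instance.

\begin{Theo}\label{thm_converse}
Consider any scheme and any block lengths satisfying (\ref{budget}). Let $\mathbb B$ be the ball of radius $r_0>0$ about the origin.
\begin{itemize}
\item[(a)] For every $T$, the average of $\mathcal E_T(\theta)$ over $\theta\in\mathbb B$ is at least $\frac{r_0^2}{6L}\rho^T$.
\item[(b)] For almost every $\theta\in\mathbb B$, we have $\mathcal E_T(\theta)\ge\frac{r_0^2}{4L}T^{-4}\rho^T$ for all large $T$.
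\end{itemize}
\end{Theo}

\begin{Remark}
Theorems \ref{thm_main} and \ref{thm_converse} match in two senses. First, take any $F$ with $\|\nabla F(w_0)\|\le G-r_0$. By Remark \ref{rem_generic}, our scheme has factor at most $\rho+\delta$ for almost every $\theta\in\mathbb B$, and no scheme has a factor below $\rho$ on a set of positive measure. Second, take $F(w)=\frac\mu2\|w-w_0\|^2$ and $r_0=G$. This shows that the minimax gap over the class in Theorem \ref{thm_main}(c) lies between $\frac{G^2}{6L}\rho^T$ and $\rho^Te^{CT^{3/4}}$.
\end{Remark}

\begin{IEEEproof}
Let $\omega$ collect the selections, the mini-batches, the erased positions and the randomness of the scheme. We first define a count $X=X(\omega)$ such that, for fixed $\omega$, the output $w_T$ takes at most $2^X$ values as $\theta$ varies.

For memoryless users, let $X$ be the number of unerased bits sent by user $k$ in the rounds where $i$ is drawn. Every other received bit is a function of $\omega$, earlier channel outputs and unperturbed losses. By induction over the rounds, these $X$ bits determine $w_T$. The function $x\mapsto\ln(1-pq_k+pq_k\lambda^x)$ is convex and decreasing, so (\ref{budget}) gives
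\begin{align}
\E\zeta^X=\prod_{t=1}^T\big(1-pq_k+pq_k\lambda^{N_{k,t}}\big)\ge\rho^T.
\end{align}
For users with memory and $c_k\le q_k$, let $X$ count all unerased bits of user $k$. The same argument applies with $p$ in place of $pq_k$. If $c_k>q_k$, let $X=0$ when sample $i$ is never drawn, and $X=\infty$ otherwise. Then $\E\zeta^X=(1-pq_k)^T=\rho^T$.

By smoothness, the gap is at least $\|\nabla F(w_T)-\theta\|^2/(2L)$. For $X<\infty$, put
\begin{align}
Y=\frac{\|\nabla F(w_T)-\theta\|^2}{r_0^2\zeta^X}.
\end{align}
For fixed $\omega$, the set of $\theta$ with $Y<s$ is covered by $2^X$ balls of radius $r_0\sqrt{s\zeta^X}$. Since $\zeta^{d/2}=1/2$, it occupies a fraction at most $s^{d/2}$ of $\mathbb B$. The average of $Y$ over $\mathbb B$ is therefore at least $\int_0^1(1-s^{d/2})\,ds\ge1/3$. Multiplying by $r_0^2\zeta^X/(2L)$ and averaging over $\omega$ proves (a).

For (b), let $\tilde{\mathsf P}$ be the law of $\omega$ reweighted by $\zeta^X/\E\zeta^X$. Then
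\begin{align}
\mathcal E_T(\theta)\ge\frac{r_0^2}{2L}\,\rho^T\,T^{-4}\,\tilde{\mathsf P}(Y\ge T^{-4}).
\end{align}
By the covering bound and Fubini's theorem, the average of $\tilde{\mathsf P}(Y<T^{-4})$ over $\mathbb B$ is at most $T^{-2}$. So this probability exceeds $1/2$ on a fraction at most $2T^{-2}$ of $\mathbb B$. The Borel--Cantelli lemma gives (b).
\end{IEEEproof}

\begin{Remark}\label{rem_rough}
A uniform bound with factor $\rho$ is in general impossible under Assumptions \ref{as_smooth}--\ref{as_init} alone. Take one user, one sample, $d=1$, $w_0=0$ and $\epsilon=0$, so that $\rho=4^{-N_1}$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let $I_j$ be the open interval of radius $4^{-j}$ about $\sum_{l=1}^j\sigma_l4^{-l}$. Define
\begin{align}
F'(w)=2w-\sum_{j\ge1}\sigma_j\min\big\{2\cdot4^{-j},\operatorname{dist}(w,\mathbb R\setminus I_{j-1})\big\}.
\end{align}
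The $j$-th term is constant on $I_j$ and vanishes outside $I_{j-1}$. Hence $F'$ has slopes in $[1,3]$, its zero is $w^*=\sum_j\sigma_j4^{-j}$, and outside $I_j$ it depends only on $\sigma_1,\dots,\sigma_j$. Given the earlier signs, the two candidates for $I_t$ are disjoint. So with probability at least $2^{-T}$ we have $u_t\notin I_t$ for all $t\le T$. On this event the later signs are independent of $w_T$, and $w^*$ has conditional variance at least $16^{-T-1}$. The worst case expected gap is thus at least $32^{-T-1}$, whereas $\rho<1/32$ for $N_1\ge3$.
\end{Remark}

\subsection{Optimization of the block lengths}
Theorem \ref{thm_converse} holds for every allocation satisfying (\ref{budget}), and Theorem \ref{thm_main} uses constant lengths. A constant block length is therefore optimal among preassigned allocations, as far as the convergence factor is concerned.

The allocation among users follows from (\ref{rho}). For $0<x<\min_kq_k$, we have $\rho\le1-px$ if and only if, for every $k$,
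\begin{align}
N_k\ge\begin{cases}\ln(1-x/q_k)/\ln\lambda&\text{for memoryless users},\\[2pt]\ln(1-x)/\ln\lambda&\text{for users with memory}.\end{cases}
\end{align}
At a common batch size, memoryless users with larger data sets need longer blocks. Users with memory all need the same length, and they gain nothing further once $c_k\ge\min_jq_j$.

\section{Numerical Results}
We evaluate the formula (\ref{rho}) at $p=0.2$, $q_k=1/30$ and $\epsilon=0.8$, values taken from the experiments of \cite{xiao}. This is an evaluation of the limit, not a training experiment. We use a common block length $N$ and let $d\to\infty$ with $N/d$ fixed, so that $c_k\to1-4^{-(1-\epsilon)N/d}$. Table \ref{table} lists $1-\rho$ as a fraction of its value $pq_k=1/150$ for unlimited block length.

\begin{table}[h]
\caption{The ratio $(1-\rho)/(pq_k)$ for different block lengths.}
\label{table}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
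\hline
Channel uses per component $N/d$&0.05&0.125&1&8&32\\\hline
Memoryless users&0.014&0.034&0.242&0.891&0.9999\\\hline
Users with memory&0.413&1&1&1&1\\\hline
\end{tabular}
\end{table}

At $32$ channel uses per component, the factor is set almost entirely by scheduling and sampling. Users with memory reach the same limit with one channel use per eight components.

\section{Conclusion}
We determined the optimal geometric convergence factor of FL with finite data sets, random scheduling, mini-batches and an erasure uplink. The sampling and channel terms enter through their product for memoryless users, and through their minimum for users with memory. The factor is approached by modular quantization, coding across mini-batches and a chord iteration, all with a constant block length. The exact subexponential term, and the worst case factor for losses without a second derivative at the minimizer, remain open.

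\end{document}
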